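\documentclass{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Erasing Lemma}

\begin{document}

\title{Optimal Augmented Bayes Networks:\\ A Proof by Erasing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Augmented Bayes Network is a naive Bayes classifier in which each attribute may take one other attribute as an extra parent. The main theorem of Hamine and Helman is that a greedy algorithm finds such a network of least MDL score in polynomial time. Their proof relies on the optimality theorem for greedy spanning trees, as do the proofs of related results. We give a short direct proof that does not. The greedy choices are written in a row, and any competing network erases the row, using up one greedy gain for each gain of its own. The argument covers a one-rule algorithm and also the procedure of Hamine and Helman. That procedure is correct as printed when all attributes have equally many states. In general it must rank edges by penalized mutual information, as an example with three attributes shows.
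\end{abstract}

\section{Introduction}

A classifier predicts a class label from the values of several attributes. Naive Bayes does so by treating the attributes as independent once the class is known. Arcs between attributes weaken this assumption, but each arc brings more parameters to estimate. The Minimum Description Length (MDL) score weighs the better fit against the larger model.

Friedman, Geiger and Goldszmidt \cite{fgg} join the attributes by a tree, which they learn by the method of Chow and Liu \cite{cl}. Keogh and Pazzani \cite{kp} allow a forest and search for one heuristically. Hamine and Helman \cite{hh} propose a polynomial time greedy algorithm for the forest of least MDL score. For networks without a class variable, Suzuki \cite{s93,s10} had solved the corresponding problem by running Kruskal's algorithm on penalized mutual information. Edwards, de Abreu and Labouriau \cite{eal} treat AIC and BIC forests in this way, and Hemmecke, Lindner and Studen\'y \cite{hls} treat all decomposable, score equivalent criteria.

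The simplest earlier proof that we know is Suzuki's, which carries over by conditioning on the class. It writes the score as a sum over edges and then quotes the optimality of greedy spanning trees \cite{kruskal,prim}. The combinatorial work lies in the quoted theorem. In its usual proof one takes an optimal tree that agrees with the greedy run for as long as possible, inserts the next greedy edge, finds a suitable edge to delete on the resulting cycle, and checks that the result is an optimal tree that agrees for longer. The other standard proof first shows that forests form a matroid and then proves the greedy theorem for matroids \cite{edmonds}.

We keep the short score calculation and replace the rest by one pass over a row of symbols. This pass uses a single fact about graphs: the vertices of a directed acyclic graph can be listed with children before parents. It needs no extremal choice, exchange of edges, count of components or special treatment of ties.

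Several ingredients are borrowed. The weights are Suzuki's, conditioned on the class. Our first algorithm is the Jarn\'{\i}k--Prim algorithm \cite{prim} started at the class variable, and turning a forest into a tree by an extra root is standard (see \cite{zdb}). Broutin and Marckert \cite{bm} lay out vertices in Prim's order and show that threshold clusters become intervals, which is closely related to property $(*)$ below. The row that we build for Kruskal's algorithm is the leaf order of a single linkage dendrogram (compare \cite{gr}). The pairing produced by erasing is an instance of Brualdi's bijective basis exchange \cite{brualdi}, in the easy case where one of the two trees is a path. Our contribution is the observation that this easy case suffices, together with the resulting proof. We know of no earlier appearance of this proof, and it uses none of the cited theorems.

Sections 2 and 3 define the networks and their score. Section 4 computes the gain from an arc. Section 5 gives the algorithms and explains the correction to \cite{hh}. Section 6 proves optimality.

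\section{Augmented Bayes Networks}

The \emph{variables} are a class $C$ and attributes $X_1,\dots,X_n$. An \emph{Augmented Bayes Network} (ABN) is a directed acyclic graph on the variables such that:
\begin{itemize}
\item $C$ has no parents;
\item the parent set $\Pi_X$ of each attribute $X$ is either $\{C\}$, or $\{C,Y\}$ for another attribute $Y$.
\end{itemize}
We put $p(X)=C$ in the first case and $p(X)=Y$ in the second. Thus $p(X)$ is always a parent of $X$, and the map $p$ determines the network. The naive Bayes network $B_0$ has $p(X)=C$ for every $X$.

\section{Background}

Each variable $V$ has a finite number $\|V\|$ of states. We are given $N\ge1$ complete training instances. Entropy $H$ and mutual information $I$ refer to their empirical distribution, and logarithms are to base 2. As in \cite{hh}, the score to be minimized is
\begin{equation}\label{mdl}
\mathrm{MDL}(B)=\frac{\log N}{2}\,|B|-N\sum_X I(X;\Pi_X),
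\end{equation}
where the sum is over the attributes and
\[
|B|=\|C\|-1+\sum_X(\|X\|-1)\prod_{V\in\Pi_X}\|V\|
\]
counts the free parameters. An ABN is \emph{optimal} if no ABN has a smaller score.

\section{Some Insights}

Give an attribute $X$ the extra parent $Y$. This adds $\|C\|(\|X\|-1)(\|Y\|-1)$ parameters. It also raises $I(X;\Pi_X)$ by
\begin{align*}
I(X;Y,C)-I(X;C)&=H(X,C)+H(Y,C)-H(X,Y,C)-H(C)\\
&=I(X;Y\mid C).
\end{align*}
No other term of \eqref{mdl} changes, so the score falls by the \emph{gain}
\begin{equation}\label{gain}
w(X,Y)=N\,I(X;Y\mid C)-\frac{\log N}{2}\,\|C\|(\|X\|-1)(\|Y\|-1).
\end{equation}
The gain is symmetric in $X$ and $Y$, and it may be negative. Put $w(X,C)=w(C,X)=0$. Then every ABN $B$ satisfies
\begin{equation}\label{total}
\mathrm{MDL}(B)=\mathrm{MDL}(B_0)-W(B),
\qquad\text{where}\quad W(B)=\sum_X w(X,p(X)).
\end{equation}
The task is therefore to maximize $W$.

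\section{The Algorithm}

The first algorithm has a single greedy rule, and it records its choices in a row.

\medskip\noindent\textbf{Algorithm A.}
\begin{enumerate}
\item Begin with a row containing only $C$.
\item While some attribute is missing from the row, choose a missing attribute $X$ and a variable $Y$ in the row so that $w(X,Y)$ is as large as possible. Set $p(X)=Y$. Append the number $w(X,Y)$ to the row, and then append $X$.
\item Return the network determined by $p$.
\end{enumerate}
Every parent stands to the left of its children, so the output is an ABN.

The second algorithm is the procedure of Hamine and Helman, with one change described below.

\medskip\noindent\textbf{Algorithm B.}
\begin{enumerate}
\item Discard all pairs of attributes with $w<0$.
\item Begin with the forest on the attributes that has no edges. Scan the remaining pairs in nonincreasing order of $w$, and accept a pair as an edge whenever its ends lie in different trees.
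\item Direct each tree away from any one of its vertices, and make $C$ a parent of every attribute.
\end{enumerate}
The output is again an ABN. It makes no difference if step 2 is run separately on each component left by step 1, as in \cite{hh}, because the separate scans can be merged into one.

Both algorithms take polynomial time. Each of the $\binom n2$ gains comes from one table of counts. Algorithm A then needs $O(n^2)$ comparisons if each missing attribute remembers its best partner in the row, and Algorithm B needs one sort and one scan. The comparisons can be made exactly, since $2^{2w}$ is a ratio of integers whose lengths are polynomial in $N$ and the numbers of states.

\paragraph{The correction.}
Step 1 of Algorithm B is exactly the threshold test of \cite{hh}. In step 2, however, that paper orders the pairs by $I(X;Y\mid C)$ rather than by $w$. If the penalty in \eqref{gain} is the same for all remaining pairs, the two orders agree and Algorithm B is the printed procedure. This holds in particular when all attributes have equally many states.

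In general the printed order can fail. Let $C$ be binary, let $X_1=X_2$ take values in $\{0,1,2,3\}$, and let $X_3=X_1\bmod 2$ be binary. Take three instances for each of the eight values of $(C,X_1)$, so that $N=24$. Then:
\[
\begin{array}{c|c|c}
\text{pair} & I(\,\cdot\,;\,\cdot\mid C) & w\\ \hline
X_1X_2 & 2 & 48-9\log 24\approx 6.7\\
X_1X_3,\ X_2X_3 & 1 & 24-3\log 24\approx 10.2
\end{array}
\]
No pair is discarded, so the printed procedure accepts $X_1X_2$ and one other pair. The ABN with arcs $X_3\to X_1$ and $X_3\to X_2$ has a score that is smaller by $6\log 24-24>0$. Some change is thus necessary if the theorem of \cite{hh} is to hold for all data.

\section{Proof}

A \emph{row} is a sequence in which distinct variables alternate with numbers, beginning and ending with a variable. We are interested in the following property of a row.
\[
\text{Every number anywhere between two variables $U,V$ is at least $w(U,V)$.}\tag{$*$}
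\]

\begin{lemma}
If a row contains all $n+1$ variables and satisfies $(*)$, then the sum of its $n$ numbers is at least $W(B)$ for every ABN $B$.
\end{lemma}

\begin{proof}
Let $p$ be the parent map of $B$. Go through the attributes, taking children in $B$ before their parents. When the turn of $X$ comes, $p(X)$ is still in the row. Erase $X$ together with the number next to it on the side facing $p(X)$. What remains is again a row, in the original order. The erased number stood between $X$ and $p(X)$, so it is at least $w(X,p(X))$. The $n$ turns erase each of the $n$ numbers once, and adding the $n$ inequalities proves the claim.
\end{proof}

\begin{theorem}
For any training data and any numbers of states, Algorithm A returns an optimal ABN, however ties are broken. Hence an optimal ABN can be learned greedily in polynomial time.
\end{theorem}

\begin{proof}
Take a number between two variables in the final row. When it was chosen, the left variable was in the row and the right one was missing, so their gain was among the candidates for the maximum. Thus $(*)$ holds. The numbers add up to the value of $W$ for the output. By the lemma no ABN has a larger value, and by \eqref{total} the output is optimal.
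\end{proof}

This proves the main theorem. The same lemma also applies to the procedure of Hamine and Helman.

\begin{theorem}
For any training data and any numbers of states, Algorithm B returns an optimal ABN, however ties are broken and roots are chosen. In particular, the procedure printed in \cite{hh} is optimal when all attributes have equally many states.
\end{theorem}

\begin{proof}
Keep a row for each tree, initially a single attribute. When a pair is accepted, concatenate the rows of its two trees with its gain between them. At the end, concatenate $C$ and all the rows with zeros between them. Each accepted pair becomes one arc, so the numbers add up to the value of $W$ for the output.

All the numbers are nonnegative, which gives $(*)$ when $w(U,V)\le0$. If $w(U,V)>0$, the pair $U,V$ is scanned. Just afterwards, $U$ and $V$ lie in one row, and every number written so far is at least $w(U,V)$. Later concatenations put nothing between them. Thus $(*)$ holds, and the output is optimal by the lemma and \eqref{total}.
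\end{proof}

\end{document}
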